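# Persistently Slow Approximation of Security Values of MinSup Problems with Quasi-variational Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse leader minimizes its worst cost over the solutions of a parametric quasi-variational inequality. Lignola and Morgan proved, under compactness and continuity assumptions, that the resulting security value $\omega$ is the limit of the values $\omega_\varepsilon$ obtained by allowing the follower a tolerance $\varepsilon$. We ask whether slow convergence is an accident that a small smooth perturbation of the data removes. We answer for a polytope of leader decisions and box-valued constraint maps. If the follower has one variable, then $\omega_\varepsilon-\omega=O(\varepsilon^{1/2})$ for a dense set of smooth data, whatever the number of leader variables, and this exponent is sharp. If the follower has two or more variables, then for every $n$ there is a nonempty $C^n$-open set of problems, with $n^2+n-1$ leader variables, on which $\omega_\varepsilon-\omega$ has the exact order $\varepsilon^{1/(n+1)}$. Such sets occur around variational inequalities on a fixed box, around quasi-variational inequalities with a strongly monotone operator, and among finite games with $8n+2$ followers.

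## 1 Introduction

In a pessimistic two-stage model, the leader protects itself against every reaction that solves the lower level problem. Since that problem is seldom solved exactly, one wants to know how much it costs to be protected against approximate reactions too.

Let $H\subseteq\mathbb R^d$ and $K\subseteq\mathbb R^h$ be the decision sets of the leader and of the follower. For $x\in H$, let $\mathcal Q(x)$ be the set of solutions to

$$(QVI)(x)\qquad u\in S(x,u),\qquad \langle A(x,u),u-w\rangle\le 0\quad\forall\,w\in S(x,u).$$

The MinSup problem $(MS)$ asks to minimize $\varphi(x)=\sup_{u\in\mathcal Q(x)}f(x,u)$ over $H$, and $\omega=\inf_H\varphi$ is its *security value*. Lignola and Morgan [11] use the approximate solutions

$$\mathcal Q_\varepsilon(x)=\{u\in K:\ d(u,S(x,u))\le\varepsilon,\ \ \langle A(x,u),u-w\rangle\le\varepsilon\ \ \forall\,w\in S(x,u)\}$$

and the sets $\mathfrak S_\varepsilon(x)$ defined by the corresponding strict inequalities. (We take their two tolerances equal.) For compact sets and continuous data they prove that

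$$\omega_\varepsilon=\inf_{x\in H}\sup_{u\in\mathcal Q_\varepsilon(x)}f(x,u)\qquad\text{and}\qquad\sigma_\varepsilon=\inf_{x\in H}\sup_{u\in\mathfrak S_\varepsilon(x)}f(x,u)$$

converge to $\omega$ as $\varepsilon\to0$ [11, Corollary 3.1].

It is easy to make this convergence slow: take $A=u^{2k+1}$, $S=[-1,1]$ and $f=u$. However, adding a small constant to $A$ restores a linear rate. This suggests the question studied here: *can slow convergence persist under all small smooth perturbations of the data?*

Several known results suggest that it should not. In a generic finite game with one follower, the pessimistic and optimistic values coincide [14], and a tolerance $\varepsilon$ on the follower's pure replies costs $O(\varepsilon)$ [8]. Optimistic problems with complementarity constraints generically satisfy a linear independence condition [12]. Severe pathologies of bilevel problems are exhibited in [1] and [2], but for specially constructed data. More recently, it has been shown in [10] that lower level regularity may fail persistently at *some* leader decision, although it typically holds at almost every decision. This leaves open how degenerate the lower level can be at the *optimal* decision.

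We show that, for box-valued maps $S$, the answer depends on the dimension $h$ of the follower.

- If $h=1$, then $\omega_\varepsilon-\omega=O(\varepsilon^{1/2})$ for a dense set of smooth data, for every $d$ (Proposition 3.1). The exponent cannot be improved (Example 3.1).
- If $h\ge2$, $n\ge1$ and $d=n^2+n-1$, then $\omega_\varepsilon-\omega$ has the exact order $\varepsilon^{1/(n+1)}$ on a nonempty $C^n$-open set of data (Proposition 3.2 and Corollary 3.1).

Thus, already for two follower variables, no positive exponent independent of $d$ is valid on a dense set of smooth problems.

The closest phenomenon that we know is due to Burke, Lewis and Overton [4]: multiple eigenvalues persist at nondegenerate minimizers of the spectral abscissa. We borrow from that subject (see also [5]) the idea of controlling roots by their sum, and the classical Hermite–Biehler way of counting zeros through the variation of an argument. In that setting the perturbed equation remains a polynomial in one complex variable. Here arbitrary smooth perturbations are allowed, and the rigidity comes from a complementarity condition.

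Section 2 contains the notation and the tools. Section 3 proves the above results and applies them to finite games. Section 4 gives the exact error of the perturbation scheme of [11] on our open sets, and shows that the loss also affects the exact security values.

## 2 Preliminaries

Throughout, $H$ is a compact convex polytope and $K$ is a compact box, both with nonempty interior. A *datum* is a quadruple $D=(A,\ell,m,f)$ of continuous maps on $H\times K$ such that $\ell_i<m_i$ and

$$S(x,u)=\prod_{i=1}^h[\ell_i(x,u),m_i(x,u)]\subseteq\operatorname{int}K .$$

We denote by $\mathcal D^k$, $1\le k\le\infty$, the set of data that are restrictions of $C^k$ maps, with the $C^k$ topology. Thus the operator, the constraints and the objective may all be perturbed. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Statements on rates refer to sufficiently small $\varepsilon>0$.

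We use two measures of error. The *natural residual* [7] is the vector $r(x,u)$ with components

$$r_i=\operatorname{mid}(u_i-m_i,\ A_i,\ u_i-\ell_i),$$

where mid is the median. Since $u-r$ is the projection of $u-A$ onto $S(x,u)$, the zeros of $r(x,\cdot)$ form $\mathcal Q(x)$. This set is compact, and it is nonempty by Brouwer's theorem. We put

$$\widehat\omega_\varepsilon=\inf_{x\in H}\ \sup\{f(x,u):u\in K,\ |r(x,u)|_\infty\le\varepsilon\}.$$

The *defect* is $\Delta=\max_i\Delta_i$, where

$$\Delta_i=\max\{\ell_i-u_i,\ u_i-m_i,\ \gamma_i\},\qquad\gamma_i=\max\{A_i(u_i-\ell_i),\ A_i(u_i-m_i)\}.$$

Each $\Delta_i$ is nonnegative, and $\Delta$ vanishes exactly at the solutions.

**Lemma 2.1** *There is $C_0$, depending only on $h$ and on a bound for $|A|$, such that*

$$\{u:\Delta(x,u)\le\varepsilon/C_0\}\subseteq\mathfrak S_\varepsilon(x)\subseteq\mathcal Q_\varepsilon(x)\subseteq\{u:\Delta(x,u)\le C_0\varepsilon\}.$$

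*Moreover, $|r|_\infty\le\max\{\Delta,\sqrt\Delta\}$.*

**Proof**
The inclusions follow from $\max_{w\in S}\langle A,u-w\rangle=\sum_i\gamma_i$ and $\gamma_i\ge-|A|\,d(u,S)$. If $r_i>0$, then either $r_i=u_i-m_i\le\Delta$, or $r_i=\min\{A_i,u_i-\ell_i\}$ and $r_i^2\le\gamma_i$. The case $r_i<0$ is symmetric. $\square$

Two classical results will be needed.

*Multijet transversality* [9, Theorem II.4.13]. Given a submanifold of the bundle of $k$-jets at $N$ distinct points, the smooth maps whose multijet extension is transversal to it form a residual set in the Whitney $C^\infty$ topology, which is a Baire topology.

*Hermite–Genocchi formula* [3]. If $g$ is of class $C^{n-1}$, its divided difference at $s_1,\dots,s_n$ is $1/(n-1)!$ times the mean of $g^{(n-1)}(\sum_k\theta_ks_k)$ over the simplex $\{\theta\ge0,\ \sum_k\theta_k=1\}$.

## 3 Rates for the approximate security values

We begin by showing that a square root cannot be avoided, even when $d=h=1$.

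**Example 3.1** Let $H=[-1/2,1/2]$, $K=[-1,3]$, $S=[0,2]$, $A=u-x$ and $f=2u-x$. Then $\omega=0$ and $\omega_\varepsilon=\min_x\sqrt{x^2+4\varepsilon}=2\sqrt\varepsilon$.

For a $C^1$-close datum, the functions $a=u-\ell$ and $b=A$ are strictly increasing in $u$ and have exactly one common zero. If $f^*$ is the value of $f$ there, then $|f-f^*-a-b|\le(|a|+|b|)/2$. The solutions are described by $\min\{a,b\}=0$, so $\omega=f^*$. For every $x$, the set $\mathcal Q_\varepsilon(x)$ contains a point where $a,b>0$ and $ab=\varepsilon$. Hence $\omega_\varepsilon-\omega\ge\sqrt\varepsilon$ on a whole $C^1$ neighborhood.

For a scalar follower, nothing worse persists.

**Proposition 3.1** *Assume that $h=1$. Then the data satisfying*

$$\widehat\omega_\varepsilon-\omega=O(\varepsilon)\qquad\text{and}\qquad\omega_\varepsilon-\omega=O(\sqrt\varepsilon)$$

*are dense in $\mathcal D^\infty$, and therefore in every $\mathcal D^k$.*

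**Proof**
By Lemma 2.1, it suffices to obtain the first estimate. Put $g_1=u-m$, $g_2=A$ and $g_3=u-\ell$. The faces of $H$, including its interior, are taken relatively open. By multijet transversality, applied to countably many submanifolds, an arbitrarily small perturbation ensures the following property.

$(T)$ For every face $\Phi$ and every $N$, consider the functions

$$\partial_u^jg_k(x,z_i)\ \ (j\ge0),\qquad\partial_uf(x,z_1),\qquad f(x,z_i)-f(x,z_1)\ \ (i\ge2)$$

of $x\in\Phi$ and of distinct points $z_1,\dots,z_N\in\operatorname{int}K$. Any finitely many of them have linearly independent differentials at their common zeros.

Adding a linear function $\langle\xi,x\rangle$ to $f$ does not affect $(T)$.

*Step 1: sign changes.* By $(T)$, each zero of $g_k(x,\cdot)$ in $\operatorname{int}K$ has order at most $d+1$. So every $\mathcal Q(x)$ is finite. Let $\mathcal E(x)\subseteq\mathcal Q(x)$ be the set of points where $r(x,\cdot)$ changes sign. It is nonempty, because $r$ has opposite signs at the endpoints of $K$. Set

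$$\psi(x)=\max_{u\in\mathcal E(x)}f(x,u)\le\varphi(x).$$

Any neighborhood of a point of $\mathcal E(x)$ meets $\mathcal E(x')$ for $x'$ close to $x$. Hence $\psi$ is lower semicontinuous and has a minimizer $\bar x$, with $\psi(\bar x)\le\omega$.

Let $\Phi$ be the face containing $\bar x$, let $\mathcal Q(\bar x)=\{\bar z_1,\dots,\bar z_N\}$, and let $\mu_{ik}\ge0$ be the order of vanishing of $g_k(\bar x,\cdot)$ at $\bar z_i$. Let $I$ be the set of indices with $\bar z_i\in\mathcal E(\bar x)$ and $f(\bar x,\bar z_i)=\psi(\bar x)$.

*Step 2: preservation of signs.* Fix a sufficiently small $v_0>0$. Suppose that $(x,z,a)\in\Phi\times\mathbb R^N\times\mathbb R^N$ is close to $(\bar x,\bar z,0)$ and that

$$\partial_u^j(g_k-a_i)(x,z_i)=0\qquad\text{for all }i,k\text{ and }0\le j<\mu_{ik}.\tag{1}$$

By Taylor's formula, $g_k(x,z_i+v)-a_i$ has the sign of $v^{\mu_{ik}}\partial_u^{\mu_{ik}}g_k(\bar x,\bar z_i)$ for $|v|\le v_0$. The median commutes with translations and with the sign function, so

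$$\operatorname{sgn}\big(r(x,z_i+v)-a_i\big)=\operatorname{sgn}r(\bar x,\bar z_i+v)\qquad\text{for }|v|\le v_0.\tag{2}$$

Outside the intervals $[z_i-v_0,z_i+v_0]$, the function $|r(x,\cdot)|$ stays above a fixed positive constant.

*Step 3: choice of $\xi$.* We claim that, after adding $\langle\xi,x\rangle$ to $f$ with $\xi$ outside a null set, every minimizer of $\psi$ satisfies

$$\partial_uf(\bar x,\bar z_i)\ne0\qquad\forall\,i\in I.\tag{3}$$

The argument is a dimension count in the spirit of [13]. Relabel so that the index under consideration is $1$. Let $Z$ be the set of $(x,z)$, with $x\in\Phi$ and distinct $z_i\in\operatorname{int}K$, such that each $g_k(x,\cdot)$ vanishes at $z_i$ to the exact order $\mu_{ik}$, and $f(x,z_i)=f(x,z_1)$ for $i\in I$. Only countably many such sets can occur, and they do not depend on $\xi$.

By $(T)$, $Z$ is a manifold, and $Z'=Z\cap\{\partial_uf(x,z_1)=0\}$ is empty or has codimension one in $Z$. The projection $Z\to\mathbb R^d$ is an immersion. Indeed, for each $i$ some $\mu_{ik}$ is positive, and the equation $\partial_u^{\mu_{ik}-1}g_k(x,z_i)=0$ locally determines $z_i$ as a smooth function of $x$.

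By (2) with $a=0$, the perturbed function $\psi$ equals $f(x,z_1)+\langle\xi,x\rangle$ on $Z$ near $(\bar x,\bar z)$. So $(\bar x,\bar z)$ is a critical point of the latter function on $Z$. Since the projection is an immersion, criticality imposes $\dim Z$ independent affine conditions on $\xi$. The pairs formed by a point of $Z'$ and a vector $\xi$ making it critical therefore form a manifold of dimension

$$(\dim Z-1)+(d-\dim Z)=d-1.$$

Its projection to the $\xi$-space is null, which proves the claim. We fix a small $\xi$ outside these null sets and again write $f$ for the new objective.

*Step 4: a robust decision.* Choose signs $\nu_i\in\{-1,1\}$ as follows. If $\bar z_i\notin\mathcal E(\bar x)$, let $\nu_i$ be the common sign of $r(\bar x,\cdot)$ on the two sides of $\bar z_i$. If $i\in I$, let $\nu_i$ be its sign on the side where $f(\bar x,\cdot)$ is larger; this is well defined by (3). Otherwise let $\nu_i=1$.

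By $(T)$, system (1) with $a_i=2\varepsilon\nu_i$ has a solution $(x,z)$ at distance $O(\varepsilon)$ from $(\bar x,\bar z)$. Suppose that $|r(x,u)|\le\varepsilon$. Then $u=z_i+v$ for some $i$ and $|v|\le v_0$, and (2) shows that $r(\bar x,\bar z_i+v)$ has sign $-\nu_i$.

This is impossible if $\bar z_i\notin\mathcal E(\bar x)$. If $i\in I$, it places $u$ on the side of $z_i$ where $f$ is smaller, so $f(x,u)\le f(x,z_i)\le\psi(\bar x)+C\varepsilon$. For the remaining indices, $f(x,u)<\psi(\bar x)$ because $v_0$ is small. Hence $\widehat\omega_\varepsilon\le\psi(\bar x)+C\varepsilon\le\omega+C\varepsilon$. $\square$

We turn to $h\ge2$. Identify $\mathbb R^2$ with $\mathbb C$ and write $G=G_1+\mathrm iG_2$. We call $(s,t)$ a *complementarity point* of $G$ if

$$s\ge0,\qquad G_1(s,t)\ge0,\qquad sG_1(s,t)=0,\qquad G_2(s,t)=0.$$

Fix $n\ge1$ and put

$$P(s,t)=e^{\mathrm i\pi/8}\big(t-e^{\mathrm i\pi/(8n)}s\big)^n .$$

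The origin is the only zero and the only complementarity point of $P$. On $\{s\ge0\}\setminus\{0\}$, $P$ has a continuous argument $\vartheta_0$, constant on rays, with $\vartheta_0(0,1)=\pi/8$ and $\vartheta_0(1,0)=\pi/4-n\pi$. Fix $\eta\in\,]0,1[$ and $\delta_0\in\,]0,1/2]$, depending only on $n$, such that

$$\vartheta_0(1,t)<3\pi/8-n\pi\ \text{ for }|t|\le\eta,\qquad\delta_0(|s|+|t|)^n\le|P(s,t)|/3\ \text{ on }\mathbb R^2.\tag{4}$$

For $0<\rho\le1$, let $R=[-\rho,\rho]\times[-\eta\rho,\eta\rho]$. We consider maps $G\in C^n(R,\mathbb C)$ satisfying

$$|\partial_s^j\partial_t^k(G-P)|<\delta_0\ \text{ on }R\ \ (j+k=n),\qquad|G-P|<|P|/3\ \text{ on }\partial R.\tag{5}$$

The next lemma is the heart of the construction. If there is no complementarity point above a given level, then a single Taylor coefficient is positive and controls all those of order less than $n$.

**Lemma 3.1** *Assume that $G$ satisfies (5), that $|t|\le\eta\rho/2$, and that $G$ has no complementarity point in $[0,\rho]\times[t,\eta\rho]$. Put*

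$$T=(-1)^{n-1}\partial_s^{n-1}(G_1+G_2)(0,t).$$

*Then $0<T\le4\,n!$ and, with $C$ depending only on $n$:*

*i) $|\partial_s^j\partial_t^kG(0,t)|\le CT^{n-j-k}$ whenever $j+k<n$;*

*ii) there is $s\in\,]0,\rho[$ such that $s\le CT$, $G_2(s,t)=0$ and $0<G_1(s,t)\le CT^n$.*

**Proof**
The map $G$ has no zero in the rectangle $[0,\rho]\times[t,\eta\rho]$, so it has a continuous argument $\vartheta$ there. Since $1/3<\sin(\pi/8)$, by (5) we may normalize $\vartheta$ so that $|\vartheta-\vartheta_0|<\pi/8$ on the upper and right sides. Thus $\vartheta(0,\eta\rho)>0$, and $\vartheta<\pi/2-n\pi$ on the right side. A zero of $\vartheta$ on the left side would be a complementarity point. Hence $\vartheta>0$ on the whole left side.

Fix $t'\in[t,\eta\rho]$. On $]0,\rho[$, the function $\vartheta(\cdot,t')$ takes all the values

$$0,\ -\pi/2,\ \dots,\ -(2n-1)\pi/2.$$

So each of the two functions $g=(-1)^nG_i(\cdot,t')$, $i=1,2$, has $n$ zeros $0<s_1<\dots<s_n<\rho$. For $i=2$ we choose them so that $G_1>0$ at one of them.

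Since $\partial_s^nP=(-1)^nn!\,e^{\mathrm i\pi/4}$, condition (5) gives $1/5\le g^{(n)}\le2\,n!$. In particular, $g^{(n-1)}(s)\ge g^{(n-1)}(0)+s/5$ for $s\ge0$. The divided difference of $g$ at its zeros vanishes, so the Hermite–Genocchi formula yields

$$-g^{(n-1)}(0)\ge\frac{s_1+\dots+s_n}{5n}>0.$$

The sum of the two numbers $-g^{(n-1)}(0)$ is $T(t')$, the quantity $T$ computed at $t'$. Therefore $T(t')>0$, and $s_n\le5nT(t')$ for both functions.

By Rolle's theorem, each $g^{(j)}$ with $j<n$ has a zero in $[0,s_n]$. Downward induction gives $|g^{(j)}|\le2\,n!\,s_n^{n-j}$ on this interval. Consequently,

$$T(t')\le4\,n!\,\rho,\qquad|\partial_s^jG(0,t')|\le C\,T(t')^{n-j}\quad(j<n).\tag{6}$$

For $t'=t$, Taylor's formula now gives $|G(s,t)|\le CT^n$ at the chosen zeros of $G_2$. This proves ii).

To prove i), let $\lambda=\eta T/(8\,n!)$, so that $\lambda\le\eta\rho/2$. By (5), $T(\cdot)$ is Lipschitz with a constant depending only on $n$. Hence (6) gives $|\partial_s^jG(0,\cdot)|\le CT^{n-j}$ on $[t,t+\lambda]$. The derivative of order $n-j$ of this function is bounded by (5). So its Taylor polynomial of degree $n-j-1$ at $t$ is also bounded by $CT^{n-j}$ on $[t,t+\lambda]$. Rescale the interval to $[0,1]$ and use the equivalence of norms on polynomials of bounded degree. This gives $\lambda^k|\partial_s^j\partial_t^kG(0,t)|\le CT^{n-j}$, which is i). $\square$

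We shall let the leader control all the Taylor coefficients of order less than $n$, except $T$. Let $\mathcal P$ be the space of polynomials in $(s,t)$ of degree less than $n$ with complex coefficients, endowed with any norm. Its real dimension is $n(n+1)$. Define the real linear form

$$\Lambda p=(-1)^{n-1}\partial_s^{n-1}(\operatorname{Re}p+\operatorname{Im}p).$$

Let $d=n^2+n-1$, and fix a linear isomorphism $x\mapsto p_x$ from $\mathbb R^d$ onto $\ker\Lambda$.

**Proposition 3.2** *Let $h\ge2$, $d=n^2+n-1$ and $(0,0)\in\operatorname{int}(H\times K)$. Assume that $D^0\in\mathcal D^\infty$ satisfies the following conditions.*

$L_1)$ *We have $0\in\mathcal Q(0)$ and $m_i(0,0)>0$ for all $i$. At the origin, both $u_1-\ell_1$ and $A_1$ vanish; call them $s$ and $F_1$, in either order. For each $i\ge2$, exactly one of $u_i-\ell_i$ and $A_i$ vanishes there; call these functions $F_2,y_3,\dots,y_h$.*

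$L_2)$ *With $t=f$, the functions $(x,s,t,y)$ are local coordinates centered at the origin. In these coordinates, $F=F_1+\mathrm iF_2$ satisfies*

$$F(x,s,t,0)=P(s,t)+p_x(s,t)+E(s,t),\qquad E(s,t)=O\big((|s|+|t|)^{n+1}\big).$$

$U_1)$ *We have $f(0,u)<0$ for every $u\in\mathcal Q(0)\setminus\{0\}$.*

*Then, for every sufficiently small $\alpha>0$, the restriction of $D^0$ to $\alpha H\times K$ has an open neighborhood $\mathcal U$ in $\mathcal D^n$ with the following property. For every $D\in\mathcal U$, the problem $(MS)$ has exactly one solution, and*

$$\sigma_\varepsilon-\omega\asymp\omega_\varepsilon-\omega\asymp\varepsilon^{1/(n+1)},\qquad\widehat\omega_\varepsilon-\omega\asymp\varepsilon^{1/n},$$

*uniformly on $\mathcal U$.*

**Proof**
*Step 1: reduction to the plane.* For a datum $D$ close to $D^0$, define $s,t,y,F$ by the same formulas. By the inverse function theorem, there are a ball $B$ around $u=0$ and $\rho_0\in\,]0,1]$ with the following property. For $x$ small and $D$ close to $D^0$ in $\mathcal D^n$, the map $u\mapsto(s,t,y)$ is a $C^n$ diffeomorphism of $B$ onto a set containing $[-\rho_0,\rho_0]^h$. In these coordinates put

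$$G(x,s,t)=F(x,s,t,0).$$

As $D\to D^0$, $G$ tends in $C^n$ to $G^0=P+p_x+E$.

We take $B$ so small that those of the functions $m_i-u_i$, $u_i-\ell_i$, $A_i$ which are positive at the origin stay above a positive constant. With $a=u_i-\ell_i$ and $b=A_i$, we then have

$$\Delta_i\asymp\max\{-a,-b,ab\},\qquad|r_i|\asymp|\min\{a,b\}|.$$

When one of $a,b$ stays above a positive constant, both expressions are comparable to the absolute value of the other. Since $|F-G|\le C|y|$, on the coordinate cube we obtain

$$\Delta\asymp\max\{-s,-G_1,sG_1,|G_2|,|y|\},\qquad|r|_\infty\asymp\max\{|\min\{s,G_1\}|,|G_2|,|y|\}.\tag{7}$$

In particular, the solutions in this cube are the complementarity points of $G(x,\cdot)$, with $y=0$.

*Step 2: choice of the neighborhood.* Let $J(x,t)\in\mathcal P$ be the Taylor polynomial of degree $n-1$, at the origin, of $(s,\tau)\mapsto G(x,s,t+\tau)$. The map $J$ is $C^1$, and it tends in $C^1$ to the corresponding map $J^0$ as $D\to D^0$. We have $J^0(0,0)=0$, and the differential of $J^0$ at this point is

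$$\mathcal L(x,t)=p_x+t\,\partial_tP.$$

Since $(-1)^{n-1}\partial_s^{n-1}\partial_tP=n!\,e^{\mathrm i(\pi/4-\pi/(8n))}$, the number $\kappa=\Lambda(\partial_tP)$ is positive. So $\mathcal L$ is an isomorphism, and $\Lambda\mathcal L(x,t)=\kappa t$.

Whenever Lemma 3.1 applies to $G(x,\cdot)$ at the level $t$, it gives

$$T=\Lambda J(x,t)>0,\qquad\|J(x,t)\|\le C_1T,\tag{8}$$

where $C_1$ depends only on $n$. Fix $\zeta>0$ such that

$$2\zeta\|\mathcal L^{-1}\|\le1,\qquad4\zeta C_1\|\Lambda\|\,\|\mathcal L^{-1}\|\le1.$$

Next, fix $\rho\le\rho_0$ such that $P+E$ satisfies (5). Fix $t_0\in\,]0,\eta\rho/2]$ such that the differential $dJ^0$ satisfies $\|dJ^0(0,t)-\mathcal L\|<\zeta$ for $|t|\le t_0$.

Let $W_x$ be the set of points of $B$ with coordinates in $R\times[-\rho,\rho]^{h-2}$. For $x$ small and $D$ close to $D^0$, it contains a fixed open ball around $0$. For $D^0$ and $x=0$, the function $\max\{|r|_\infty,-f\}$ is positive outside that ball, by $U_1)$. By compactness, it exceeds there some $\beta\in\,]0,t_0/2[$.

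All these inequalities are strict and hold on compact sets. Therefore, taking first $\alpha$ and then $\mathcal U$ small, we have for all $D\in\mathcal U$ and $x\in\alpha H$:

a) $G(x,\cdot)$ satisfies (5);

b) $\|dJ(x,t)-\mathcal L\|<\zeta$ for $|t|\le t_0$;

c) if $|r(x,u)|_\infty\le\beta$ and $f(x,u)\ge-\beta$, then $u\in W_x$.

The origin is a nondegenerate zero of $J^0$. So, after shrinking $\mathcal U$, the map $J$ has a zero $(x^*,t^*)$ with $x^*\in\alpha H$ and $|t^*|<\beta$. By b) and the choice of $\zeta$, on the convex set $\alpha H\times[-t_0,t_0]$ we have

$$|(x,t)-(x^*,t^*)|\le2\|\mathcal L^{-1}\|\,\|J(x,t)\|,\qquad|\Lambda J(x,t)-\kappa(t-t^*)|\le\frac{\|J(x,t)\|}{2C_1}.\tag{9}$$

*Step 3: estimates from above.* Take $x=x^*$ and put $q=|s|+|t-t^*|$. Since $J(x^*,t^*)=0$, Taylor's formula, (4) and (5) give

$$|G(x^*,s,t)-P(s,t-t^*)|\le|P(s,t-t^*)|/3\qquad\text{on }R.$$

Thus $|G|\ge cq^n$. On the line $s=0$ we have $|\operatorname{Im}P|=\sin(\pi/8)|P|$, and $\sin(\pi/8)>1/3$. By homogeneity, $|G_2|\ge cq^n$ whenever $|s|$ is at most a small fixed multiple of $q$. So, at each point of $R$, at least one of the following holds:

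$$|G_2|\ge cq^n;\qquad-G_1\ge cq^n;\qquad-s\ge cq;\qquad s\ge cq\ \text{ and }\ G_1\ge cq^n.$$

By (7), $\Delta\ge cq^{n+1}$ and $|r|_\infty\ge cq^n$ on $W_{x^*}$. Together with c) and $t^*>-\beta$, this shows that every $u\in K$ with $|r(x^*,u)|_\infty\le\beta$ satisfies

$$f(x^*,u)\le t^*+C\min\big\{\Delta(x^*,u)^{1/(n+1)},\ |r(x^*,u)|_\infty^{1/n}\big\}.\tag{10}$$

In particular, $\varphi(x^*)\le t^*$. By Lemma 2.1, also $\omega_\varepsilon\le t^*+C\varepsilon^{1/(n+1)}$ and $\widehat\omega_\varepsilon\le t^*+C\varepsilon^{1/n}$.

*Step 4: the security value.* Suppose that $x\in\alpha H$, $|t|\le t_0$ and $\varphi(x)<t$. Then $G(x,\cdot)$ has no complementarity point in $[0,\rho]\times[t,\eta\rho]$, so (8) holds. By (9), $|T-\kappa(t-t^*)|\le T/2$. Hence

$$0<T\le2\kappa(t-t^*),\qquad|x-x^*|\le C(t-t^*).\tag{11}$$

For $t=t^*$ this is impossible. Therefore $\varphi\ge t^*$ on $\alpha H$, and $\omega=\varphi(x^*)=t^*$. Letting $t$ decrease to $t^*$ in (11) shows that $x^*$ is the only minimizer.

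*Step 5: estimates from below.* Let $0<\tau\le\beta$, $t=\omega+\tau$ and $x\in\alpha H$. If $\varphi(x)\ge t$, take for both $u'$ and $u''$ an exact solution with $f\ge t$. Otherwise, let $u'$ have coordinates $(s,t,0)$, with $s$ given by Lemma 3.1 ii), and let $u''$ have coordinates $(0,t,0)$. By Lemma 3.1, (7) and (11), in both cases

$$f(x,u'),\,f(x,u'')\ge\omega+\tau,\qquad\Delta(x,u')\le C\tau^{n+1},\qquad|r(x,u'')|_\infty\le C\tau^n.\tag{12}$$

Since $x$ is arbitrary, Lemma 2.1 gives $\omega_\varepsilon\ge\sigma_\varepsilon\ge\omega+c\,\varepsilon^{1/(n+1)}$. Likewise, $\widehat\omega_\varepsilon\ge\omega+c\,\varepsilon^{1/n}$. $\square$

To produce data satisfying these assumptions, let $H\subseteq\mathbb R^d$ be a simplex with $0$ in its interior, and put

$$f^0(u)=u_2-2(u_1^2+u_2^2),\qquad\Gamma(x,u)=P(u_1,u_2)+p_x\big(u_1,f^0(u)\big).\tag{13}$$

In the coordinates $s=u_1$, $t=f^0$ we have $u_2=t+O(s^2+t^2)$, so $\Gamma$ has the form required in $L_2)$. Moreover, $f^0\le-1$ when $u_1^2+u_2^2\ge1$.

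**Example 3.2** Let $h=2$, and let $\chi$ be a smooth function with compact support, equal to $1$ on the unit disc. Take

$$A(u)=(u_1,u_2+2),\qquad\ell=\chi(u)\big(u-\Gamma(x,u)\big),\qquad m=(M,M),\qquad f=f^0,$$

with $M>1+\sup|\ell|$ and $K=[-M-1,M+1]^2$. Conditions $L_1)$ and $L_2)$ hold with $s=A_1$ and $F=u-\ell$. For $x=0$, a solution in the unit disc is a complementarity point of $P$, hence the origin. So $U_1)$ holds as well. Thus the order $\varepsilon^{1/(n+1)}$ persists around a quasi-variational inequality whose operator is a translate of the identity.

### Variational inequality constraints case

**Corollary 3.1** *For every $n\ge1$ and $h\ge2$, there is a polynomial datum with the constant constraint set $S=[0,1]\times[-1,1]^{h-1}$, and with a simplex in $\mathbb R^{n^2+n-1}$ as the leader's set, such that $\omega_\varepsilon-\omega\asymp\varepsilon^{1/(n+1)}$ on a whole neighborhood of it in $\mathcal D^n$.*

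**Proof**
Take $K=[-2,2]^h$, $f=f^0$, $A_1+\mathrm iA_2=\Gamma$ and $A_i=u_i$ for $i\ge3$. Conditions $L_1)$ and $L_2)$ hold with $s=u_1$, $F=\Gamma$ and $y_i=u_i$. Every solution has $u_i=0$ for $i\ge3$. If $x=0$ and $u_1^2+u_2^2<1$, then $(u_1,u_2)$ is a complementarity point of $P$, so $u=0$. This proves $U_1)$, and Proposition 3.2 applies. $\square$

Consider now a finite game in which the leader commits to a mixed strategy and the followers then play a mixed equilibrium. In an *$\varepsilon$-Nash equilibrium*, no follower can lower its expected cost by more than $\varepsilon$. Let $\pi_\varepsilon$ be the infimum, over the commitments, of the leader's worst cost at an $\varepsilon$-Nash equilibrium.

**Corollary 3.2** *Among the games in which the leader has $n(n+1)$ actions and each of $8n+2$ followers has two actions, there is a nonempty open set of cost tables on which $\pi_\varepsilon-\pi_0\asymp\varepsilon^{1/(n+1)}$.*

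**Proof**
We use the familiar device of players who copy other players (see [6]). Identify the leader's mixed strategies affinely with $\alpha H$, and those of each follower with an interval. Two followers choose $u_1\in[0,1]$ and $u_2\in[-1,1]$. The others choose $v_{ik},w_{ik}\in[-1,1]$, for $i=1,2$ and $1\le k\le2n$.

The polynomials (13) have degree at most $2n$ in $u$. Replace each power $u_i^j$ by $v_{i1}\cdots v_{ij}$, obtaining $\widetilde f$ and $\widetilde\Gamma$. The leader's cost is $\widetilde f$. Each follower's cost is its own variable multiplied by its component of $A$, where

$$A_1+\mathrm iA_2=\widetilde\Gamma,\qquad A_{w_{ik}}=v_{ik}-u_i,\qquad A_{v_{ik}}=-w_{ik}.$$

These costs are affine in each player's strategy, so they define a finite game. Its equilibria solve the variational inequality with operator $A$ on the product $S$ of the intervals. We take $K=[-2,2]^{8n+2}$.

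At an equilibrium, $v_{ik}>u_i$ would force $w_{ik}=-1$ and then $v_{ik}=-1$, which is absurd. The opposite inequality is excluded in the same way. So $v_{ik}=u_i$, and $(u_1,u_2)$ solves the problem of Corollary 3.1 with $h=2$, with the same leader cost. If $u_1=u_2=0$, then every $v_{ik}$ is interior, so every $w_{ik}$ vanishes. This proves $U_1)$. Conditions $L_1)$ and $L_2)$ hold with $s=u_1$ and $y=(v_{ik}-u_i,-w_{ik})_{i,k}$, since on $y=0$ we recover (13).

Nearby cost tables give data in $\mathcal U$ with the same $S$, where $A_i$ is the derivative of the cost of follower $i$ in its own variable. On $S$, $\Delta_i$ is the largest gain of that follower from a deviation. Hence the $\varepsilon$-Nash equilibria form the set $S\cap\{\Delta\le\varepsilon\}$, and (10) gives the upper bound. The point $u'$ in (12) belongs to $S$: it is an exact solution, or else it lies in $B$ and has $s>0$. This gives the lower bound. $\square$

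**Remark 3.1** Example 3.2 has no counterpart for variational inequalities when $n\ge2$. Suppose that $S$ does not depend on $u$ and that $A(x,\cdot)$ is strongly monotone with a modulus $\mu$ independent of $x$. For $u\in\mathcal Q_\varepsilon(x)$ and the exact solution $\bar u$,

$$\mu|u-\bar u|^2\le\langle A(x,u),u-\bar u\rangle+\langle A(x,\bar u),\bar u-u\rangle\le(1+\sup|A|)\,\varepsilon.$$

So $\omega_\varepsilon-\omega=O(\sqrt\varepsilon)$ whenever $f$ is Lipschitz.

## 4 Rates in the presence of perturbations

In this section $\mathcal U$ is a neighborhood given by Proposition 3.2, and $\|\cdot\|_\infty$ is the largest uniform norm of the scalar components of a datum. We first determine the error of the scheme of [11, Section 4], in which perturbed problems are regularized.

**Proposition 4.1** *Let $D\in\mathcal U$, and let $(D_k)_k$ be continuous data with $\delta_k=\|D_k-D\|_\infty\to0$. Denote their approximate security values by $\sigma^k_\varepsilon$ and $\omega^k_\varepsilon$. There are positive constants $c,C,\varepsilon_0$ such that*

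$$c\,\varepsilon^{1/(n+1)}\le\sigma^k_\varepsilon-\omega\le\omega^k_\varepsilon-\omega\le C\varepsilon^{1/(n+1)}\qquad\text{whenever }C\delta_k\le\varepsilon\le\varepsilon_0.$$

*In particular, these bounds hold for the lower and upper limits as $k\to\infty$.*

**Proof**
The defects of $D_k$ and $D$ differ by $O(\delta_k)$. By Lemma 2.1, there is $M$ such that

$$\mathcal Q_{\varepsilon/M}(x)\subseteq\mathfrak S^k_\varepsilon(x)\subseteq\mathcal Q^k_\varepsilon(x)\subseteq\mathcal Q_{M\varepsilon}(x)\qquad\text{for }\varepsilon\ge M\delta_k.$$

Hence $\omega_{\varepsilon/M}-\delta_k\le\sigma^k_\varepsilon\le\omega^k_\varepsilon\le\omega_{M\varepsilon}+\delta_k$. Since $\delta_k\le\varepsilon/M=o(\varepsilon^{1/(n+1)})$, Proposition 3.2 concludes the proof. $\square$

The next result shows that the loss does not come merely from the definition of $\mathcal Q_\varepsilon$: the exact values are affected too. We write $\omega(D)$ for the security value of $D$.

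**Proposition 4.2** *The function $\omega$ is Lipschitz on $\mathcal U$ for the $C^n$ norm. Nevertheless, for every $D\in\mathcal U$ and small $\delta>0$,*

$$\max\{\omega(D')-\omega(D):\ D'\text{ continuous},\ f'=f,\ \|D'-D\|_\infty\le\delta\}=\widehat\omega_\delta-\omega\asymp\delta^{1/n}.$$

**Proof**
The coefficients of $J(x,t)$ are smooth functions of the point with coordinates $(0,t,0)$ and of the derivatives of order at most $n-1$ of the data at that point. When $D$ is replaced by $D'\in\mathcal U$, this point moves by $O(\|D'-D\|_\infty)$. As $\mathcal U$ is bounded in $C^n$, we get $\|J'-J\|_\infty\le C\|D'-D\|_{C^n}$. Apply the first inequality of (9) at the zero of $J'$, whose last coordinate is $\omega(D')$. This gives the Lipschitz estimate.

For the second assertion, note that the median is $1$-Lipschitz for the maximum norm. So every solution for $D'$ satisfies $|r|_\infty\le\delta$, where $r$ is the residual of $D$. Hence $\omega(D')\le\widehat\omega_\delta$.

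Conversely, put $z_i=\operatorname{mid}(-\delta,r_i,\delta)$ and

$$D'=(A-z,\ \ell+z,\ m+z,\ f).$$

For small $\delta$ this is a datum, and $\|D'-D\|_\infty\le\delta$. Its residual is $r-z$, which vanishes exactly where $|r|_\infty\le\delta$. So $\omega(D')=\widehat\omega_\delta$, and Proposition 3.2 gives the order. $\square$

## 5 Concluding remarks

Slow approximation of the security value can be a stable feature of a smooth MinSup problem. On the sets $\mathcal U$, the leader's own optimization selects a decision at which the reduced lower level map vanishes to order $n$. A small smooth perturbation moves this decision and preserves its degeneracy. Reaching an accuracy $\tau$ by the scheme of [11] then requires a tolerance of order $\tau^{n+1}$. Two follower variables suffice for every $n$, while one follower variable allows only the square root.

Our construction uses $n^2+n-1$ leader variables, so its exponent is of order $d^{-1/2}$. We do not know whether smaller exponents can persist with the same number of leader variables. We also leave open whether the dense set in Proposition 3.1 can be chosen open.

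## References

[1] Y. Beck, D. Bienstock, M. Schmidt and J. Thürauf, *On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level*, J. Optim. Theory Appl., 198, (2023), pp. 428-447.

[2] J. Bolte, T. Lê, E. Pauwels and S. Vaiter, *Geometric and computational hardness of bilevel programming*, arXiv:2407.12372.

[3] C. de Boor, *Divided differences*, Surv. Approx. Theory, 1, (2005), pp. 46-69.

[4] J.V. Burke, A.S. Lewis and M.L. Overton, *Optimal stability and eigenvalue multiplicity*, Found. Comput. Math., 1, (2001), pp. 205-225.

[5] J.V. Burke and M.L. Overton, *Variational analysis of the abscissa mapping for polynomials*, SIAM J. Control Optim., 39, (2001), pp. 1651-1676.

[6] C. Daskalakis, P.W. Goldberg and C.H. Papadimitriou, *The complexity of computing a Nash equilibrium*, SIAM J. Comput., 39, (2009), pp. 195-259.

[7] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

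[8] J. Gan, M. Han, J. Wu and H. Xu, *Robust Stackelberg equilibria*, arXiv:2304.14990.

[9] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, New York, 1973.

[10] X. Jiang, C. He, M. Hong and S. Zhang, *On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem*, arXiv:2605.14409.

[11] M.B. Lignola and J. Morgan, *Approximating security values of MinSup problems with quasi-variational inequality constraints*, CSEF Working Paper n. 321, 2012, version of October 2014.

[12] S. Scholtes and M. Stöhr, *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Math. Oper. Res., 26, (2001), pp. 851-863.

[13] J.E. Spingarn and R.T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4, (1979), pp. 425-430.

[14] B. von Stengel and S. Zamir, *Leadership games with convex strategy sets*, Games Econom. Behav., 69, (2010), pp. 446-457.
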